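\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,a4wide,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ll}{\mathbb{L}^2}
\newcommand{\h}{\mathbb{H}_0^1}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}

\begin{document}

\title[Large Impulses in the Tide Equations]{Large Impulses in the Tidal Dynamics Equation with L\'evy Noise: Sharp Growth Laws and Periodic Measures}
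\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how large a tide an initial value control can raise in the tidal dynamics model with quadratic friction, on a smooth bounded basin of positive $C^1$ depth, with square integrable Lipschitz L\'evy noise. Over controls of norm at most $R$, the largest mean size of the elevation at a fixed time has exact order $\sqrt R$ in $L^2$ and $\log R$ in a negative Sobolev norm. For controls $R\phi$, where $\phi$ is a $C^1$ field without zeros, we identify the coefficient of $\log R$. We then take time-periodic data and additive L\'evy noise with heavy tails. A logarithmic moment of the large jumps gives a periodic measure in the energy space. This moment is also necessary for a class of jumps that includes the spatially uniform ones.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
A squall can hand momentum to a sea in a time that is short compared with the tidal period. In a tide model such an event is a jump of the velocity. One would like to know how far it moves the water level, and what becomes of the sea when such events recur. Bottom friction is quadratic and removes most of a large impulse very quickly. It does not act on the elevation, however, and water is displaced while the current is dying out.

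We study the model of Marchuk and Kagan \cite{MK}, whose version with Gaussian noise was solved by Manna, Menaldi and Sritharan \cite{MMS}. Agarwal, Manna and Mukherjee \cite{AMM} added two kinds of impulses, both acting on the velocity alone: L\'evy jumps and an initial value control. They studied well-posedness and the existence of optimal controls. Later work treats stationary solutions and their stability \cite{M1}, optimality conditions and feedback \cite{M2,M3}, and large and moderate deviations for jump noise \cite{GS}. The estimates of \cite{AMM} bound the state linearly in the control and need square integrable jumps. Here we find the true size of the response, and use it to decide how heavy the tails of the noise may be. We know of no earlier sublinear bound in the control, and of no earlier theorem on periodic or invariant measures with heavy-tailed noise, for this model.

The closest results concern other equations. The heat equation with superlinear absorption obeys a bound independent of its initial data, and in the plane the quadratic power is critical for measure data (Brezis and Friedman \cite{BF}). Such universal bounds for damped second order equations are studied by Ghisi, Gobbino and Haraux \cite{GGH} and in \cite{UB}. We show that the tidal velocity misses a universal bound by exactly a logarithm. The logarithmic moment is the classical criterion for stationarity of finite dimensional Ornstein--Uhlenbeck processes (Sato and Yamazato \cite{SY}). Invariant measures under square integrable jump noise were recently obtained for parabolic hydrodynamic systems \cite{Zh} and strongly damped waves \cite{ZH}. Our proofs borrow the effective velocity of compressible flow (Hoff \cite{Ho}, Haspot \cite{Ha}), difference inequalities in the style of Nakao \cite{Na}, and the weak Feller method of Maslowski and Seidler \cite{MS}.

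The paper is arranged as follows. Section \ref{model} describes the model and Section \ref{setting} the functional setting. Section \ref{estimate} contains the a-priori estimates. Section \ref{control} shows that they are sharp, and Section \ref{periodic} treats periodic measures. An elliptic lemma is proved in the Appendix.

Let $\cO\subset\R^2$ be a bounded connected domain with smooth boundary and outer normal $\mathbf n$, and let the depth $h\in C^1(\overline\cO)$ be strictly positive. We consider
\begin{align}
&du+[Au+B(u)+g\nabla z]\,dt=f\,dt+dM,\qquad u|_{\partial\cO}=0,\label{e1}\\
&dz+\Div(hu)\,dt=0,\label{e2}\\
&u(0)=u_0+U,\qquad z(0)=z_0,\label{e3}
\end{align}
where $dM=\sigma(t,u)\,dW+\int_ZH(u(t-),y)\tilde N(dt,dy)$. The operators $A$ and $B$, and the friction constant $r$, are defined in Section \ref{model}. The elevation $z$ has mean zero. We write $\|\cdot\|_p$ for the norm of $L^p(\cO)$, put $\|\cdot\|=\|\cdot\|_2$, and set
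\[
\|z\|_*=\sup\{(z,\varphi):\|\nabla\varphi\|_{3/2}\le1\},\qquad
[v]_p=(\E\|v\|_p^p)^{1/p},\qquad [z]_*=(\E\|z\|_*^3)^{1/3}.
\]
The sign $\asymp$ means that the ratio of the two sides stays between two positive constants for large $R$. The main results of Sections \ref{estimate} and \ref{control} are the next two theorems. They include the case without noise.

\begin{theorem}\label{T1}
Let Assumption \ref{Hyp} hold. There is a constant $C$ such that, for all $U\in\Ll$ and $0<t\le T$,
\begin{equation}\label{upper}
[z(t)]_2^2\le C(1+\|U\|_1),\quad [z(t)]_*\le C\log(2+\|U\|_1),\quad [u(t)]_2\le\frac Ct+C\log(2+\|U\|_1).
\end{equation}
Moreover, for $1\le p\le\infty$, the suprema over $U\in\Ll$ with $\|U\|_p\le R$ satisfy
\begin{equation}\label{sharp}
\sup_U\,[z(T)]_2\asymp\sqrt R,\qquad \sup_U\,[z(T)]_*\asymp\log R,\qquad \sup_U\int_{T/2}^T[u(t)]_2\,dt\asymp\log R .
\end{equation}
\end{theorem}

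We call $\phi\in C^1(\overline\cO;\R^2)$ a \emph{profile} if it has no zeros in $\overline\cO$. A profile is \emph{transverse} if $\phi\cdot\mathbf n$ does not vanish identically on $\partial\cO$. Every nonzero constant field is a transverse profile.

\begin{theorem}\label{T2}
Let Assumption \ref{Hyp} hold, let $\phi$ be a profile and let $U=R\phi$. As $R\to\infty$,
\begin{equation}\label{limit}
\frac1{\log R}\int_0^Tu\,dt\longrightarrow\frac hr\,\frac{\phi}{|\phi|}\quad\text{in }L^3(\Omega\times\cO).
\end{equation}
In particular $(z(T),\varphi)/\log R\to r^{-1}\int_\cO h^2|\phi|^{-1}\phi\cdot\nabla\varphi\,dx$ in $L^3(\Omega)$ for every $\varphi\in W^{1,3/2}(\cO)$. If $\phi$ is transverse, then $[z(T)]_2\asymp R^{1/4}$.
\end{theorem}

Thus, to leading order, the sea remembers only the direction of the impulse. The limit does not involve $T$, gravity, viscosity, rotation or the noise. It follows that the cost of raising an averaged sea level is exponential in the level (Remark \ref{cost}).

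In Section \ref{periodic} we replace $M$ by an arbitrary $\Ll$-valued L\'evy process $\mathbf L$, with L\'evy measure $\nu$. The state $X=(u,z)$ lies in $\cH=\Ll\times L^2_0$, where $L^2_0$ consists of the functions in $L^2(\cO)$ with mean zero. For $T$-periodic data, a \emph{periodic measure} is a probability measure on $\cH$ that is invariant for the Markov chain $X(nT)$.

\begin{theorem}\label{T3}
Let $w^0$ and $f$ be as in Assumption \ref{Hyp}, extended $T$-periodically, and let the noise in \eqref{e1} be $d\mathbf L$.
\begin{enumerate}
\item[(i)] A periodic measure exists if
\begin{equation}\label{logmom}
\int_{\|U\|>1}\log(2+\|U\|_1)\,\nu(dU)<\infty .
\end{equation}
\item[(ii)] Suppose that, outside some ball, $\nu$ is carried by $\{R\phi:R>0,\ \phi\in\mathcal G\}$, where $\mathcal G$ is a set of transverse profiles that is compact in $C^1(\overline\cO;\R^2)$. Then a periodic measure exists if and only if \eqref{logmom} holds.
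\item[(iii)] If only $\int_{\|U\|>1}\log^{3/4}(2+\|U\|_1)\,\nu(dU)<\infty$, then for every initial state in $\cH$
\[
\lim_{\rho\to\infty}\ \sup_{j\ge1}\ \frac1j\sum_{n<j}\PP\big(\|u(nT)\|+\|z(nT)\|_*>\rho\big)=0 .
\]
\end{enumerate}
\end{theorem}

No smallness of the data or of $\nabla h$ is assumed. For time-independent data, averaging over a period turns (i) and (ii) into statements about invariant measures. As an example, take spatially uniform jumps with $\nu(\|U\|>x)=1/\log x$ for large $x$. The current and the large-scale elevation are then statistically bounded in the sense of (iii), yet there is no periodic regime of finite energy. We do not claim that periodic measures are unique, or that the exponent $3/4$ is optimal.

\section{Tidal Dynamics: The Model}\label{model}
The unknowns are the horizontal flow $u$ and the surface elevation $z$. Let $\alpha>0$ be the viscosity, $\beta\in\R$ the Coriolis parameter, $g>0$ the gravity and $r>0$ the friction constant. With $u^\perp=(-u_2,u_1)$ we put
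\[
Au=-\alpha\Delta u+\beta u^\perp,\qquad B(u)=\gamma\,\cB(u+w^0),\qquad \cB(y)=|y|y,\qquad\gamma=r/h .
\]
The given field $w^0$ extends the boundary flow to the basin, and $f$ contains the tide-generating force; see \cite[Section 2]{AMM}. The mean of $z$ is conserved and does not enter \eqref{e1}, so nothing is lost by taking it to be zero. In terms of the \emph{displacement} $\xi(t)=\int_0^tu\,ds$, equation \eqref{e2} reads
\begin{equation}\label{zxi}
z(t)=z_0-\Div(h\xi(t)).
\end{equation}

The following picture motivates the proofs. If friction acts alone, the initial velocity $R\phi$ evolves into
\begin{equation}\label{V}
V(t)=\frac{R\phi}{1+R\gamma|\phi|t},\qquad\text{and}\qquad\int_0^tV\,ds=\frac{\phi}{\gamma|\phi|}\log(1+R\gamma|\phi|t).
\end{equation}
This accounts for the logarithm. The flow vanishes at the coast, so at times of order $1/R$ water piles up in a viscous layer of width $R^{-1/2}$ and height $R^{1/2}$. One such layer has $L^2$ norm $R^{1/4}$. Layers filling the basin have norm $R^{1/2}$.

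\section{Functional Setting}\label{setting}
The spaces $\mathbb L^p$ and $\h$ consist of vector fields on $\cO$. We denote the $L^2$ inner product by $(\cdot,\cdot)$ and the pairing of $\mathbb H^{-1}$ with $\h$ by $\langle\cdot,\cdot\rangle$. By Ladyzhenskaya's inequality, $L^\infty(0,T;\Ll)\cap L^2(0,T;\h)$ embeds in $L^4(0,T;\mathbb L^4)$.

We need a quantitative form of the monotonicity of $\cB$. In Section \ref{control} it will matter that $\kappa>3/2$.

\begin{lemma}\label{fric}
Let $\kappa=31/20$. For $a,b,w\in\R^2$,
\begin{align}
|\cB(a+b)-\cB(a)|&\le(2|a|+|b|)|b|,\label{lip}\\
2\big(\cB(a+b+w)-\cB(a)\big)\cdot w&\ge\kappa|a||w|^2+\tfrac1{60}|w|^3-C(|a||b|^2+|b|^3).\label{mon}
\end{align}
\end{lemma}
\begin{proof}
The first bound follows from $|\cB(x)-\cB(a)|\le(|x|+|a|)|x-a|$. For $x=a+w$, expansion gives
\[
2(\cB(x)-\cB(a))\cdot w=(|x|+|a|)\big(|w|^2+(|x|-|a|)^2\big).
\]
Since $|w|\le|x|+|a|$, this is at least $|w|^3$. For the same reason it is at least
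\[
2|w|^2\,\frac{|x|^2+|a|^2}{|x|+|a|}\ge4(\sqrt2-1)|a||w|^2 .
\]
Averaging with weights $1/30$ and $29/30$ gives the lower bound $\frac85|a||w|^2+\frac1{30}|w|^3$. Finally, by \eqref{lip} and Young's inequality,
\[
2|\cB(x+b)-\cB(x)||w|\le\tfrac1{20}|a||w|^2+\tfrac1{60}|w|^3+C(|a||b|^2+|b|^3).\qedhere
\]
\end{proof}

For $\mu>0$, with $\Delta$ the Dirichlet Laplacian, define
\[
Qz=-g(\mu-\alpha\Delta)^{-1}\nabla z,\qquad Sz=\Div(hQz),\qquad\cK u=Q\Div(hu).
\]
The operators $Q:L^2_0\to\h$ and $S:L^2_0\to L^2_0$ are bounded. We fix $\mu$ as in the next lemma, which is proved in the Appendix.

\begin{lemma}\label{ell}
For $z\in L^2_0$ and $u\in\h$,
\begin{equation}\label{Qb}
\|Qz\|_3\le C\|z\|_*\le C'\|z\|,\qquad\|\Div(hu)\|_*+\|\cK u\|_3\le C\|u\|_3 .
\end{equation}
If $\mu$ is large enough, then there is $c>0$ such that, for $t\ge0$,
\begin{equation}\label{Sb}
(Sz,z)\ge c\|z\|^2,\qquad\|e^{-tS}z\|\le e^{-ct}\|z\|,\qquad\|e^{-tS}z\|_*\le Ce^{-ct}\|z\|_*,
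\end{equation}
and the adjoint $S^*$ is an isomorphism of both $L^2_0$ and $H^1\cap L^2_0$.
\end{lemma}

\subsection{Stochastic Tide Model}
Let $W$ be an $\Ll$-valued Wiener process with trace class covariance. Let $\tilde N$ be an independent compensated Poisson measure on $\R_+\times Z$ with intensity $dt\,\lambda(dy)$. We write $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm of operators from the Cameron--Martin space of $W$ into $\Ll$.

\begin{assumption}\label{Hyp}
The data $u_0\in\Ll$, $z_0\in L^2_0$, $w^0\in L^4(0,T;\mathbb L^4)$ and $f\in L^2(0,T;\Ll)$, and the control $U\in\Ll$, are deterministic. The coefficient $\sigma$ is continuous, $H$ is measurable, and for $u,v\in\Ll$
\begin{align*}
\|\sigma(t,u)\|_{HS}^2+\int_Z\|H(u,y)\|^2\lambda(dy)&\le K(1+\|u\|^2),\\
\|\sigma(t,u)-\sigma(t,v)\|_{HS}^2+\int_Z\|H(u,y)-H(v,y)\|^2\lambda(dy)&\le K\|u-v\|^2 .
\end{align*}
\end{assumption}

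By \cite[Theorem 1.1]{AMM}, there is a unique adapted solution with
\[
\E\Big(\sup_{t\le T}(\|u\|^2+\|z\|^2)+\int_0^T\|\nabla u\|^2dt\Big)<\infty .
\]
This remains true for random $u(0)\in L^2(\Omega,\mathcal F_0;\Ll)$. The drift in \eqref{e1} lies in $L^2(0,T;\mathbb H^{-1})$ almost surely, so $u$ is c\`adl\`ag in $\Ll$ and It\^o's formula for the squared norm applies \cite{GK}. The predictable brackets of the stochastic integrals below have integrable square roots, so these integrals have mean zero.

Put $\theta=1+\|w^0\|_4^4+\|f\|^2\in L^1(0,T)$. We apply It\^o's formula to $\|u\|^2$, use \eqref{mon} with $a=0$ and $b=w^0$, and absorb multiples of $\|u\|^2$ in the cubic term. This gives
\begin{equation}\label{energy}
\frac d{dt}[u]_2^2+c\big([\nabla u]_2^2+[u]_3^3\big)\le C\big(\theta+g^2[z]_2^2\big),
\end{equation}
with constants independent of the data. In particular $\int_0^T[u]_3^3\,dt<\infty$. We shall also use the following fact: if $y,F\ge0$, then
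\begin{equation}\label{ode}
y'+cy^{3/2}\le F\ \text{ on }[s,t]\quad\Longrightarrow\quad y(t)\le\frac4{c^2(t-s)^2}+\int_s^tF .
\end{equation}
Indeed, the right side is a supersolution that is infinite at $t=s$.

\section{A-priori Estimates}\label{estimate}
In this section $u(0)$ may be random, and
\[
\Lambda=2+\E\|u(0)\|_1 .
\]
Constants depend on $\cO,h,\alpha,\beta,g,r,K$ and on upper bounds for $T$, $\|z_0\|$ and $\int_0^T\theta$. The proofs also apply when $g=0$, with $Q=0$.

\subsection{The Square Root Estimate}

\begin{proposition}\label{P1}
We have
\[
\sup_{t\le T}\big([u(t)]_1+[\nabla\xi(t)]_2^2+[z(t)]_2^2\big)+\int_0^Tt\,[u]_3^3\,dt\le C\Lambda .
\]
\end{proposition}
\begin{proof}
Let $m(t)=[\nabla\xi(t)]_2^2$ and $\Lambda_t=\Lambda+\int_0^tm\,ds$. By \eqref{zxi}, $[z]_2^2\le C(1+m)$.

\textbf{Step I: The $L^1$ norm.} Let $\Phi(y)=(\delta^2+|y|^2)^{1/2}$ with $\delta=1+2K/\min\gamma$. Then $|\Phi'|\le1$ and $0\le\Phi''\le\delta^{-1}$. Let $F$ be the drift in \eqref{e1}, so that $du=F\,dt+dM$. We have
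\begin{equation}\label{ito}
\E\int_\cO\Phi(u(t))\,dx\le\E\int_\cO\Phi(u(0))\,dx+\E\int_0^t\Big(\langle F,\Phi'(u)\rangle+\frac K{2\delta}(1+\|u\|^2)\Big)ds .
\end{equation}
To see this, let $P_n$ project onto the first $n$ Dirichlet eigenfunctions. Apply the finite dimensional It\^o formula to $\int\Phi(P_nu)\,dx$, and bound the second order and jump corrections by $(2\delta)^{-1}$ times the quadratic variation of $M$. Almost surely $P_n\Phi'(P_nu)\to\Phi'(u)$ in $L^2(0,T;\h)$, and the stochastic integrals converge in $L^2(\Omega)$. We let $n\to\infty$ and then take expectations.

The Coriolis term contributes nothing to $\langle F,\Phi'(u)\rangle$, because $\Phi'(u)$ is parallel to $u$. By the Cauchy--Schwarz inequality for the form $\Phi''(u)$, viscosity and gravity together contribute
\[
\sum_{i=1}^2\int_\cO(gz\,e_i-\alpha\partial_iu)\cdot\Phi''(u)\partial_iu\,dx\le\frac{g^2}{2\alpha\delta}\|z\|^2,
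\]
where $e_1,e_2$ is the standard basis. By \eqref{lip} and $|u|^3/\Phi(u)\ge|u|^2-\delta|u|$,
\[
\cB(u+w^0)\cdot\Phi'(u)\ge\tfrac12|u|^2-C(\delta^2+|w^0|^2).
\]
Since $K/(2\delta)\le\frac14\min\gamma$, friction absorbs the last term of \eqref{ito}. Hence
\begin{equation}\label{s1}
[u(t)]_1+\int_0^t[u]_2^2\,ds\le C\Lambda_t .
\end{equation}

\textbf{Step II: A time weight.} Multiply \eqref{energy} by the time variable, integrate, and use \eqref{s1}. This gives
\begin{equation}\label{s2}
t[u(t)]_2^2+\int_0^ts[u]_3^3\,ds\le C\Lambda_t .
\end{equation}

\textbf{Step III: Testing with the displacement.} The product rule for $(u,\xi)$ gives
\[
\frac\alpha2m(t)=-\E(u(t),\xi(t))+\E\int_0^t\Big(\|u\|^2+g(z,\Div\xi)+(f-\beta u^\perp-B(u),\xi)\Big)ds .
\]
Since $\|\xi(t)\|^2\le t\int_0^t\|u\|^2ds$, we have $|(u(t),\xi(t))|\le t\|u(t)\|^2+\int_0^t\|u\|^2ds$. Next, $|B(u)|\le C(|u|^2+|w^0|^2)$, and Young's and Hardy's inequalities give
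\[
\int_0^t\!\!\int_\cO|u|^2|\xi|\,dx\,ds\le\int_0^t\big(s\|u\|_3^3+s^{-2}\|\xi\|_3^3\big)ds\le28\int_0^ts\|u\|_3^3\,ds .
\]
The other terms are at most $C\int_0^t(\theta+[u]_2^2+m)\,ds$. Thus $m(t)\le C\Lambda_t$ by \eqref{s1} and \eqref{s2}. Gronwall's inequality yields $\Lambda_T\le C\Lambda$.
\end{proof}

\subsection{The Logarithmic Estimate}
Fix a deterministic $z^\sharp\in L^2_0$. Define $q=Q(z-z^\sharp)$ and the \emph{effective velocity} $v=u-q$. Then $q'=-\cK u$ and $-\alpha\Delta q+g\nabla z=-\mu q+g\nabla z^\sharp$. Therefore
\begin{equation}\label{veq}
dv+[-\alpha\Delta v+\gamma\cB(v+q+w^0)]\,dt=[f+\mu q+\cK u-\beta u^\perp-g\nabla z^\sharp]\,dt+dM .
\end{equation}
Put $y=[v]_2^2$ and $D=[\nabla v]_2^2+[v]_3^3$, so that $D\ge cy^{3/2}$. It\^o's formula, \eqref{mon} and \eqref{Qb} give
\begin{equation}\label{ven}
y'+cD\le C\big(\theta+\|z^\sharp\|^2+[z-z^\sharp]_*^3\big).
\end{equation}

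\begin{lemma}\label{L2}
For $0<t_0\le T$, with $C$ independent of $t_0$, $z^\sharp$ and $u(0)$,
\[
\int_{t_0}^T[u]_3\,dt\le C\Big(\log\frac{2T}{t_0}+\|z^\sharp\|^{2/3}+\sup_{t_0/2\le t\le t_0}[z(t)-z^\sharp]_*\Big).
\]
\end{lemma}
\begin{proof}
For $t\ge t_0$ let
\[
\Pi(t)=1+\|z^\sharp\|^{2/3}+\sup_{t_0/2\le s\le t_0}[z(s)-z^\sharp]_*+\int_{t_0}^t[u]_3\,ds .
\]
By \eqref{e2} and \eqref{Qb}, both $[z-z^\sharp]_*$ and $[q]_3$ are at most $C\Pi(t)$ on $[t_0/2,t]$. Let $I=[s,s+\tau]\subset[t_0,T]$ with $\tau\le s/2$. Apply \eqref{ode} to \eqref{ven} on $[s-\tau,s]$, and then integrate \eqref{ven} over $I$. We obtain
\[
\int_ID\,dt\le C\big(\tau^{-2}+\tau\Pi(s+\tau)^3\big).
\]
H\"older's inequality gives $\int_I[v]_3\,dt\le\tau^{2/3}(\int_ID\,dt)^{1/3}$. Hence
\[
\Pi(s+\tau)\le\Pi(s)+C_0+C_0\tau\,\Pi(s+\tau).
\]
Divide $[t_0,T]$ into at most $C\log(2T/t_0)$ such intervals, each with $C_0\tau\le1/2$. Iteration gives $\Pi(T)\le e^{2C_0T}(\Pi(t_0)+C\log(2T/t_0))$.
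\end{proof}

From now on, $q$ and $v$ are defined with $z^\sharp=0$.

\begin{proposition}\label{P2}
For $0<t\le T$,
\[
\int_0^T[u]_3\,ds+[z(t)]_*+[q(t)]_3\le C\log\Lambda,\qquad[u(t)]_2\le C(t^{-1}+\log\Lambda).
\]
\end{proposition}
\begin{proof}
Take $t_0=T/\Lambda$. By Proposition \ref{P1},
\[
\int_0^{t_0}[u]_3\,ds\le\Big(\int_0^{t_0}s[u]_3^3\,ds\Big)^{1/3}\Big(\int_0^{t_0}s^{-1/2}ds\Big)^{2/3}\le C .
\]
Thus $[z]_*\le C$ on $[0,t_0]$. The first assertion follows from Lemma \ref{L2}, \eqref{zxi} and \eqref{Qb}. Now apply \eqref{ode} to \eqref{ven} on $[t-\tau,t]$, with $\tau=\min(t,1/\log\Lambda)$. This gives $[v(t)]_2^2\le C(t^{-2}+\log^2\Lambda)$, and $u=v+q$.
\end{proof}

Propositions \ref{P1} and \ref{P2} prove \eqref{upper}, and hence the upper bounds in \eqref{sharp}.

\section{Initial Value Control}\label{control}
\subsection{Comparison with Pure Friction}
Let $\Gamma$ be a closed set with $\partial\cO\subset\Gamma\subset\overline\cO$, and let $d$ be the distance to $\Gamma$. Let $\phi\in C^1(\cO\setminus\Gamma;\R^2)$. Assume that, for some $P\ge1$ and $m_0\ge1$,
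\begin{equation}\label{geom}
|\{x\in\cO:d(x)<\rho\}|\le P\rho\quad(\rho>0),\qquad|\phi|+|\phi|^{-1}+|\nabla\phi|\le m_0 .
\end{equation}
Let $U=R\phi$ with $R$ large, and put $L=\log R$. Constants may now also depend on upper bounds for $m_0$, $\|u_0\|$ and $1/T$. They do not depend on $P$ or $R$. With $V$ as in \eqref{V}, define
\[
\tau=\tau(t)=t+\frac{m_0}{R\min\gamma},\qquad\bar v=\min(1,d/\sqrt\tau)\,V,\qquad\bar\xi(t)=\int_0^t\bar v\,ds .
\]
The field $\bar\xi(t)$ is a nonnegative multiple of $\phi$. Its length is at most $\gamma^{-1}\log(1+R\gamma|\phi|t)$, with equality where $d\ge\sqrt{\tau(t)}$.

\begin{proposition}\label{P3}
For $0\le t\le T$,
\begin{align}
[\xi(t)-\bar\xi(t)]_3&\le C\big(P^{1/3}t^{1/6}+Lt^{2/3}\big),\label{c1}\\
\int_t^T[\nabla v]_2\,ds&\le C\big(P^{1/2}\tau(t)^{-1/4}+L^{3/2}\big).\label{c2}
\end{align}
\end{proposition}
\begin{proof}
We have $\gamma|V|\ge1/\tau$ and $|V|+|\nabla V|\le C/\tau$ off $\Gamma$. The layer $\Sigma=\{d<\sqrt\tau\}$ has area at most $P\sqrt\tau$. Hence $\bar v\in\h$, and the residual $\mathcal R=\partial_t\bar v+\gamma\cB(\bar v)$ satisfies
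\[
|\mathcal R|\le C\tau^{-2}\one_\Sigma,\qquad\text{while}\qquad\|\nabla\bar v\|^2\le CP\tau^{-5/2}.
\]
Put $w=v-\bar v$ and $b=q+w^0$. By \eqref{veq},
\[
dw+\big[-\alpha\Delta w+\gamma\big(\cB(\bar v+b+w)-\cB(\bar v)\big)\big]dt
=[\alpha\Delta\bar v-\mathcal R+f+\mu q+\cK u-\beta u^\perp]\,dt+dM .
\]
Apply It\^o's formula to $\|w\|^2$ and use \eqref{mon}. Outside $\Sigma$ we have $\kappa\gamma|\bar v||w|^2\ge\kappa|w|^2/\tau$. In $\Sigma$ we use, with a small $\epsilon$,
\[
\kappa\tau^{-1}|w|^2+2|\mathcal R||w|\le\epsilon|w|^3+C\tau^{-3}.
\]
The term $\alpha\Delta\bar v$ contributes at most $\alpha[\nabla w]_2^2+\alpha\|\nabla\bar v\|^2$. Proposition \ref{P2} gives $[q]_3\le CL$, so the error in \eqref{mon} contributes at most $C\tau^{-1}(\theta+L^3)$. Since $[u]_3\le C/\tau+CL+[w]_3$, the remaining terms, including the It\^o correction, are at most $\epsilon[w]_3^3+C(\tau^{-2}+\theta+L^2)$. Thus $y=[w]_2^2$ and $D=[\nabla w]_2^2+[w]_3^3$ satisfy
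\[
y'+\frac\kappa\tau y+cD\le C\big(P\tau^{-5/2}+\tau^{-1}(\theta+L^3)\big),\qquad y(0)\le CP\tau(0)^{-3/2}.
\]
Multiply by $\tau^\kappa$ and integrate. Because $\kappa>3/2$,
\[
\int_0^t\tau^\kappa D\,ds\le C\tau(t)^\kappa\big(P\tau(t)^{-3/2}+L^3\big).
\]
As $\tau(t/2)\ge\tau(t)/2$, it follows that
\[
\int_{t/2}^t\big([\nabla v]_2^2+[w]_3^3\big)ds\le C\big(P\tau(t)^{-3/2}+L^3\big).
\]
By H\"older's inequality and $\tau(t)\ge t$,
\[
\int_{t/2}^t[w]_3\,ds\le C\big(P^{1/3}t^{1/6}+Lt^{2/3}\big),\qquad
\int_{t/2}^t[\nabla v]_2\,ds\le Ct^{1/2}\big(P^{1/2}\tau(t)^{-3/4}+L^{3/2}\big).
\]
Both assertions follow by summing over dyadic intervals, since $u-\bar v=w+q$.
\end{proof}

Equation \eqref{e2} can be written $z'+Sz=-\Div(hv)$. As $S$ is bounded, it can be solved backwards:
\begin{equation}\label{back}
z(t)=e^{(t'-t)S}z(t')+\int_t^{t'}e^{(s-t)S}\Div(hv(s))\,ds,\qquad t\le t'\le T .
\end{equation}
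Together with \eqref{c2}, this shows that a large elevation persists:
\begin{equation}\label{persist}
[z(t)]_2\le C[z(T)]_2+C\big(P^{1/2}\tau(t)^{-1/4}+L^{3/2}\big).
\end{equation}

\subsection{Controls with a Fixed Profile}
\begin{proof}[Proof of Theorem \ref{T2}]
Take $\Gamma=\partial\cO$, so that $P$ is a constant.

\textbf{Step I: The limit.} Let $\phi_*=\phi/(\gamma|\phi|)$ and $t_0=L^{-2}$. For $t\in[t_0/2,t_0]$ we have $|\bar\xi(t)|\le CL$ everywhere, and $\bar\xi(t)=(L+O(\log L))\phi_*$ outside a set whose area tends to zero. By \eqref{c1},
\[
\sup_{t_0/2\le t\le t_0}[\xi(t)-L\phi_*]_3=o(L).
\]
Given $\epsilon>0$, choose $\psi\in C_c^\infty(\cO;\R^2)$ with $\|\psi-\phi_*\|_3\le\epsilon$, and let $z^\sharp=-L\Div(h\psi)$. Then $\|z^\sharp\|^{2/3}=o(L)$. By \eqref{zxi}, $[z-z^\sharp]_*\le C\epsilon L+o(L)$ on $[t_0/2,t_0]$. Lemma \ref{L2} gives $\int_{t_0}^T[u]_3\,dt\le C\epsilon L+o(L)$, which proves \eqref{limit}. The limit of $(z(T),\varphi)/L$ follows from \eqref{zxi}.

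\textbf{Step II: The coastal layer.} Duhamel's formula and \eqref{c2} give
\[
[z(T)]_2\le\|z_0\|+C\int_0^T[\nabla v]_2\,ds\le CR^{1/4}.
\]
Now let $\phi$ be transverse. Fix $k\ge2$, and put $t=k/R$ and $\ell=\sqrt{\tau(t)}$. Below, $R$ is large in terms of $k$, and constants do not depend on $k$. The function $d$ is smooth near the boundary, and $\nabla d=-\mathbf n$ on it. Let
\[
\varphi=-(\phi\cdot\nabla d)\,\min\big(1,(2-d/\ell)^+\big).
\]
Then $\|\varphi\|\le C\ell^{1/2}$ and $\|\nabla\varphi\|_{3/2}\le C\ell^{-1/3}$. Moreover,
\[
(h\bar\xi(t),\nabla\varphi)=\frac1\ell\int_{\ell<d<2\ell}\frac{h(\phi\cdot\nabla d)^2}{\gamma|\phi|}\log(1+k\gamma|\phi|)\,dx+O(\ell\log k)\ge c\log k,
\]
because $\ell^{-1}\int_{\ell<d<2\ell}(\phi\cdot\nabla d)^2dx=\int_{\partial\cO}(\phi\cdot\mathbf n)^2+O(\ell)$. By \eqref{c1}, $[\xi(t)-\bar\xi(t)]_3\le C\ell^{1/3}$. Hence \eqref{zxi} gives $\E(z(t),\varphi)\ge c\log k-C$, and so $[z(t)]_2\ge(c\log k-C)\ell^{-1/2}$. By \eqref{persist}, the same bound holds for $[z(T)]_2$, with new constants. Choosing $k$ large gives $[z(T)]_2\ge cR^{1/4}$.
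\end{proof}

\begin{remark}\label{unif}
In the last bound, $c$ and the threshold for $R$ depend on the data only through upper bounds for $T$, $1/T$, $\|u_0\|$, $\|z_0\|$, $\int_0^T\theta$ and $m_0$, and a positive lower bound for $\int_{\partial\cO}(\phi\cdot\mathbf n)^2$.
\end{remark}

\subsection{Controls of Maximal Order}
\begin{proof}[Proof of Theorem \ref{T1}]
It remains to prove the lower bounds in \eqref{sharp}, and it is enough to do so for $p=\infty$. The second follows from Theorem \ref{T2}, with $\phi=e_1$ and $\varphi=x_1$. For the other two we use stripes. Let $2\le k\le\sqrt R$, $t=k/R$, $m_0=2$ and $\ell=\sqrt{\tau(t)}$. Put
\[
\phi=\operatorname{sgn}\big(\sin(x_1/\ell)\big)e_1,\qquad\Gamma=\partial\cO\cup\{x\in\cO:\sin(x_1/\ell)=0\}.
\]
Then \eqref{geom} holds with $P=C/\ell$. For large $R$, Proposition \ref{P3} gives
\begin{equation}\label{str}
[\xi(t)-\bar\xi(t)]_3\le C,\qquad\ell\int_t^T[\nabla v]_2\,ds\le C .
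\end{equation}
Let $\varphi$ be $-\ell\cos(x_1/\ell)$ minus its mean, so that $\|\varphi\|\le C\ell$ and $\nabla\varphi=\sin(x_1/\ell)e_1$. We have $\bar\xi(t)\cdot\nabla\varphi\ge0$ everywhere. On $\{d\ge\ell\}$, whose area tends to $(1-2/\pi)|\cO|$, we have $\bar\xi(t)\cdot\nabla\varphi\ge c\log k$. Therefore
\begin{equation}\label{str2}
\E(z(t),\varphi)\ge c\log k-C .
\end{equation}
By \eqref{persist}, $[z(T)]_2\ge(c\log k-C)/\ell$. A large fixed $k$ gives $[z(T)]_2\ge c\sqrt R$.

For the velocity take $k=\sqrt R$, and use on $L^2_0$ the norm
\[
\|z\|_{(\ell)}=\sup\{(z,\psi):\psi\in H^1\cap L^2_0,\ \ell^{-1}\|\psi\|+\|\nabla\psi\|\le1\}.
\]
By Lemma \ref{ell}, $S$ and $S^{-1}$ are bounded for this norm, uniformly in $\ell$. Also
\[
\|\Div(hu)\|_{(\ell)}\le C\|u\|,\qquad\|\Div(hv)\|_{(\ell)}\le C\ell\|\nabla v\| .
\]
From \eqref{str2} we get $\E\|z(t)\|_{(\ell)}\ge cL$. Then \eqref{back} and \eqref{str} give $\E\|z(t')\|_{(\ell)}\ge cL$ for all $t'\in[T/2,T]$. On the other hand $Sz=\Div(hu)-\Div(hv)$, so $\|z\|_{(\ell)}\le C(\|u\|+\ell\|\nabla v\|)$. Integrating and using \eqref{str}, we obtain $\int_{T/2}^T[u]_2\,dt\ge cL-C$.
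\end{proof}

\begin{remark}[Cost of control]\label{cost}
Let $\varphi\in W^{1,3/2}(\cO)$ be nonconstant. For large $\rho$,
\[
e^{c\rho}\le\inf\{\|U\|:\E(z(T),\varphi)\ge\rho\}\le e^{C\rho}.
\]
The lower bound follows from \eqref{upper}. For the upper bound apply Theorem \ref{T2} to $\phi=(\cos\vartheta,\sin\vartheta)$. Here $\vartheta$ is smooth and so close in measure to an argument of $\nabla\varphi$ that $\int h^2\phi\cdot\nabla\varphi\,dx>0$.
\end{remark}

\section{Periodic Measures}\label{periodic}
We absorb the drift of $\mathbf L$ in $f$ and write $\mathbf L=M+J$. The compound Poisson process $J$ collects the jumps $U_i$ with $\|U_i\|>1$, which we call \emph{kicks}. The martingale $M$ is independent of $J$ and satisfies Assumption \ref{Hyp}, with coefficients independent of $u$. Solutions are obtained by restarting at each kick. Since the noise is additive, the difference of two solutions can be estimated pathwise.

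\subsection{Existence}
\begin{proof}[Proof of Theorem \ref{T3} (i) and (iii)]
Fix an initial state and assume the moment condition in (iii), which is weaker than \eqref{logmom}.

\textbf{Step I: The flow without gravity.} Let $a$ solve
\[
da+[Aa+B(a)]\,dt=f\,dt+d\mathbf L,\qquad a(0)=0 .
\]
After subtraction of the stochastic convolution this is a monotone parabolic equation, so it is well posed. Let $k_n$ be the number of kicks in $I_n=(nT,(n+1)T]$. Let $\delta_n$ be the smaller of $T$ and the time from the last kick in $[0,nT]$ to $nT$, with $\delta_n=T$ if there is none. Put
\[
m_n=(k_n+1)\Big(k_n+\log(2+\delta_n^{-1})+\sum_{\text{kicks in }I_n}\log(1+\|U_i\|_1)\Big).
\]
The $m_n$ with $n\ge1$ have the same law, which dominates the law for $n=0$. Since $k_n$ is a Poisson variable independent of $\delta_n$, and $\PP(\delta_n<\epsilon)\le C\epsilon$, we have $\E m_1^{3/4}<\infty$. Under \eqref{logmom} we have $\E m_1<\infty$.

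Let $\E_J$ denote expectation conditional on $J$. By \eqref{energy} with $g=0$ and \eqref{ode},
\begin{equation}\label{an}
\E_J\|a(nT)\|^2\le C\delta_n^{-2}.
\end{equation}
Apply Propositions \ref{P1} and \ref{P2} with $g=0$, conditionally on $J$, successively on the $k_n+1$ pieces into which the kicks cut $I_n$. By the $L^1$ bound, $\log\Lambda\le Cm_n/(k_n+1)$ on each piece. With $L_n=1+\int_{I_n}\|a\|_3\,dt$, we obtain
\begin{equation}\label{Ln}
\E_JL_n^3\le Cm_n^3,\qquad\sup_{t\in I_n}\E_J\Big\|\nabla\int_{nT}^ta\,ds\Big\|\le Ce^{Cm_n}.
\end{equation}
Hence $\PP(L_n>x)\le\E\min(1,Cm_1^3/x^3)$. The right side is integrable against $x^{-1/4}dx$, so the variables $L_n^{3/4}$ are uniformly integrable.

Define
\[
\bar z(t)=-\int_0^te^{-(t-s)S}\Div(ha(s))\,ds,\qquad b=Q\bar z,\qquad\ell_n=\sum_{j\le n}e^{-c(n-j)}L_j\ge1,
\]
with $c>0$ small. Then $\bar z'=-\Div(h(a+b))$, and Lemma \ref{ell} gives
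\begin{equation}\label{bn}
\|\bar z\|_*+\|b\|_3\le C\ell_n\quad\text{on }\overline{I_n}.
\end{equation}
Since $\ell_n^{3/4}\le\sum_{j\le n}e^{-3c(n-j)/4}L_j^{3/4}$, the variables $\ell_n^{3/4}$ are uniformly integrable too.

Integrating by parts in time on each $I_j$ and using \eqref{Sb} and \eqref{Ln}, we also get
\[
\E_J\|\bar z(nT)\|\le C\sum_{j<n}e^{-c(n-j)+Cm_j}.
\]
The probability that $Cm_j>x+c(n-j)/2$ for some $j<n$ is at most $\sum_{i\ge1}\PP(Cm_1>x+ci/2)$. If $\E m_1<\infty$, this tends to zero as $x\to\infty$. Thus, under \eqref{logmom}, the sequence $\|\bar z(nT)\|$ is bounded in probability.

\textbf{Step II: The remainder.} Put $w=u-a-b$, $\zeta=z-\bar z$ and $\hat a=a+w^0$. Then
\begin{equation}\label{rem}
w'+Aw+\gamma\cN+g\nabla\zeta=F,\qquad\zeta'+\Div(hw)=0,\qquad\cN=\cB(\hat a+b+w)-\cB(\hat a),
\end{equation}
where $F=\mu b-\beta b^\perp+\cK(a+b)$. Let
\[
\cE=1+(hw,w)+g\|\zeta\|^2,\qquad D=\|\nabla w\|^2+\|w\|_3^3+\int_\cO|\hat a||w|^2dx .
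\]
Test \eqref{rem} with $hw$ and $g\zeta$. The gravity terms cancel, and $\langle Aw,hw\rangle\ge c\|\nabla w\|^2-C\|w\|^2$. By \eqref{mon},
\begin{equation}\label{Ed}
\cE'+cD\le C\big(\|w\|^2+\|\hat a\|_3\|b\|_3^2+\|b\|_3^3+\|F\|_3\|w\|\big).
\end{equation}
The term $\|w\|^2$ is absorbed by $D$ at the price of a constant.

Fix $n$ and write $\ell=\ell_n$, $\cE_n=\cE(nT)$, $\bar\cE=\sup_{I_n}\cE$ and $\cD=\int_{I_n}D\,dt$. By \eqref{bn} and \eqref{Qb}, $\int_{I_n}(\|\hat a\|_3+\|F\|_3)\,dt\le C\ell$. Hence, for $s\le t$ in $\overline{I_n}$,
\begin{equation}\label{E1}
\cE(t)+c\int_s^tD\le\cE(s)+C\ell^3+C\ell\bar\cE^{1/2}.
\end{equation}
In particular,
\begin{equation}\label{E2}
\bar\cE\le C(\cE_n+\ell^3),\qquad\cE_{n+1}+c\cD\le\cE_n+C\ell^3+C\ell\cE_n^{1/2}.
\end{equation}

Next we bound the energy by the dissipation. Let $\eta\ge0$ be a translate of a fixed smooth function with integral one, supported in the interior of $I_n$. Test the first equation in \eqref{rem} with $\eta hQ\zeta$ and integrate by parts in time. We have $(Q\zeta)'=-\cK w$ and $\langle\nabla\zeta,hQ\zeta\rangle=-(S\zeta,\zeta)$. So \eqref{Sb} gives
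\[
\int\eta\|\zeta\|^2dt\le C\bar\cE^{1/2}\int_{I_n}\big(\|\nabla w\|+\|\cN\|_{3/2}+\|F\|_3\big)dt+C\int_{I_n}\|w\|_3^2\,dt .
\]
By \eqref{lip} and H\"older's inequality,
\[
\|\cN\|_{3/2}\le C\big(\|\hat a\|_3\|b\|_3+\|b\|_3^2+\|w\|_3^2+\|\hat a\|_3^{1/2}D^{1/2}\big).
\]
Its integral over $I_n$ is at most $C(\ell^2+\cD^{2/3}+\ell^{1/2}\cD^{1/2})\le C(\ell^2+\cD^{2/3})$. Therefore $\int\eta\cE\,dt\le C\bar\cE^{1/2}(\ell^2+\cD^{2/3})$. Averaging \eqref{E1} in $s$ with weight $\eta$, we find
\begin{equation}\label{E3}
\cE_{n+1}\le C\ell^3+C\bar\cE^{1/2}(\ell^2+\cD^{2/3}).
\end{equation}

\textbf{Step III: Boundedness in probability.} Let $x_n=\cE_n^{1/4}\ge1$. We claim that, for some $\epsilon,c_0>0$,
\begin{equation}\label{drift}
x_{n+1}\le x_n+C\ell_n^{3/4}\ \text{ always},\qquad x_{n+1}\le x_n-c_0\ \text{ if }\ell_n\le\epsilon x_n .
\end{equation}
The first bound follows from \eqref{E2}, since $(x+y)^4\ge x^4+6x^2y^2+y^4$ for $x,y\ge0$. For the second, let $\ell_n\le\epsilon x_n$, so that $\bar\cE\le C\cE_n$. If $\cE_{n+1}\ge\cE_n/2$ and $\epsilon$ is small, then \eqref{E3} forces $\cD\ge c\cE_n^{3/4}$. After decreasing $\epsilon$, \eqref{E2} gives $\cE_{n+1}\le\cE_n-c\cE_n^{3/4}$. This inequality also holds if $\cE_{n+1}<\cE_n/2$. Taking fourth roots proves the claim.

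If $\ell_n>\epsilon x_n$, then $x_n$ and $x_{n+1}$ are both at most $C_1\ell_n$. It follows from \eqref{drift} that, for every $\rho>0$,
\[
(x_{n+1}-\rho)^+-(x_n-\rho)^++c_0\one_{\{x_n>\rho+c_0\}}\le C\ell_n^{3/4}\one_{\{C_1\ell_n>\rho\}} .
\]
Take $\rho\ge x_0$, sum over $n<j$ and take expectations. This gives
\[
\frac1j\sum_{n<j}\PP(x_n>\rho+c_0)\le C\sup_n\E\big(\ell_n^{3/4}\one_{\{C_1\ell_n>\rho\}}\big),
\]
which tends to zero as $\rho\to\infty$. Together with \eqref{an} and \eqref{bn}, this proves (iii). Under \eqref{logmom}, the last part of Step I shows in addition that the measures $\pi_j=j^{-1}\sum_{n<j}\operatorname{Law}X(nT)$ satisfy
\begin{equation}\label{tight}
\lim_{\rho\to\infty}\ \sup_j\ \pi_j(\|X\|_\cH>\rho)=0 .
\end{equation}

\textbf{Step IV: Passage to the limit.} We first show that $X^i(0)\rightharpoonup X(0)$ in $\cH$ implies $X^i(T)\rightharpoonup X(T)$ almost surely. Let $(b^i,\bar z^i)$ solve the linear system
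\begin{equation}\label{lin}
b'+Ab+g\nabla\bar z=0,\qquad\bar z'+\Div(hb)=0
\end{equation}
with initial value $X^i(0)-X(0)$. By linearity, its value at $T$ tends weakly to zero. Also $b^i\rightharpoonup0$ in $L^2(0,T;\h)\cap H^1(0,T;\mathbb H^{-1})$. The Aubin--Lions lemma and the bound in $L^4(0,T;\mathbb L^4)$ give $b^i\to0$ in $L^3(0,T;\mathbb L^3)$. The difference $X^i-X-(b^i,\bar z^i)$ solves \eqref{rem} with $\hat a=u+w^0$, $b=b^i$, $F=0$ and zero initial value. By \eqref{Ed} and Gronwall's inequality, it tends to zero strongly. This proves the weak continuity.

Embed $\cH$ compactly in a separable Hilbert space $\cH'$. Closed balls of $\cH$ are compact in $\cH'$, and on them the topology of $\cH'$ is the weak topology. By \eqref{tight}, a subsequence of $\pi_j$ converges weakly on $\cH'$ to a probability measure $\pi$ carried by $\cH$. Let $\mathcal P$ be the transition operator of the chain, and let $\psi\in C_b(\cH')$. Then $\mathcal P\psi$ is bounded, and is $\cH'$-continuous on each ball. Tietze's theorem and \eqref{tight} give $\pi_j(\mathcal P\psi)\to\pi(\mathcal P\psi)$ along the subsequence. Since $|\pi_j(\mathcal P\psi-\psi)|\le2\sup|\psi|/j$, the measure $\pi$ is periodic.
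\end{proof}

\subsection{Necessity of the Logarithmic Moment}
The energy may collapse very quickly after a kick, so it is not suited to lower bounds. We use instead the Lipschitz function
\[
G(u,z)=(2p-\bar p)^+,\qquad p=(1+\|z\|^2)^{1/2},\qquad\bar p=(1+\|z\|^2+\|u\|^2)^{1/2}.
\]
It satisfies $\|z\|-\|u\|\le G\le p$.

\begin{lemma}\label{LG}
Every solution without noise satisfies $G(X(0))\le C\big(G(X(T))+\int_0^T\theta\,dt\big)$, with $C$ independent of $X(0)$, $w^0$ and $f$.
\end{lemma}
\begin{proof}
Where $G>0$ we have $p\le\bar p<2p$. By \eqref{e2}, $|(\|z\|^2)'|\le C\|z\|\|\nabla u\|$. Together with \eqref{energy}, this gives
\[
2\bar p\,G'=(2\bar p/p-1)(\|z\|^2)'-(\|u\|^2)'\ge c\|u\|^3-Cp^2-C\theta .
\]
If $\|u\|\le p$, then $G\ge(2-\sqrt2)p$. If $\|u\|>p$, then $c\|u\|^3-Cp^2\ge-C$. In both cases $G'\ge-CG-C\theta$. This also holds almost everywhere on $\{G=0\}$, and integration proves the lemma.
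\end{proof}

\begin{proof}[Proof of Theorem \ref{T3} (ii)]
Sufficiency is part (i). Conversely, let $X(0)$ be independent of the noise and distributed according to a periodic measure. Then $G_0=G(X(0))$ and $G_1=G(X(T))$ have the same law. Hence each level is crossed upwards and downwards with the same probability:
\begin{equation}\label{cross}
\PP(G_0\le e^x<G_1)=\PP(G_1\le e^x<G_0).
\end{equation}
Put $I(y)=\int_{\|U\|>1}\min(\log\|U\|,y)\,\nu(dU)$. It is enough to show that $I$ is bounded.

\textbf{Step I: Downward crossings.} Let $\mathbf Y$ solve \eqref{lin} with zero initial value and with the noise $d\mathbf L$ added to the first equation. Let $Y$ be its velocity component. Define $\mathbf Y^0$ and $Y^0$ in the same way, with $M$ in place of $\mathbf L$. Put
\[
\Xi=1+\|Y\|_{L^4(0,T;\mathbb L^4)}^4+\|\mathbf Y(T)\|_\cH,\qquad\Xi^0=\|Y^0\|_{L^4(0,T;\mathbb L^4)}+\|\mathbf Y^0(T)\|_\cH .
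\]
The linear energy estimate gives $\E(\Xi^0)^2<\infty$ and $\Xi\le C(1+\Xi^0+\sum_i\|U_i\|)^4$, where the sum runs over the kicks in $(0,T]$. Consequently,
\begin{equation}\label{Xi}
\int_0^y\PP(\Xi>e^x)\,dx=\E\min(\log\Xi,y)\le C+CI(y).
\end{equation}
The process $X-\mathbf Y$ solves the system without noise, with $w^0+Y$ in place of $w^0$. Lemma \ref{LG} and the Lipschitz property of $G$ give $G_0\le C_2(G_1+\Xi)$, where we may take $C_2\ge1$. As $\Xi$ is independent of $G_0$,
\begin{equation}\label{down}
\PP(G_1\le e^x<G_0)\le\PP(e^x<G_0\le2C_2e^x)+\PP(G_0>e^x)\,\PP(\Xi>e^x).
\end{equation}

\textbf{Step II: Upward crossings.} Choose $\rho$ so that the event $\{\|X(0)\|_\cH\le\rho,\ \Xi^0\le\rho\}$ has positive probability. This event is independent of $J$. Suppose that it occurs, and that $(0,T]$ contains exactly one kick $U$, at a time $t_1\le T/2$, with $\|U\|>e^{5x}$. All this has probability $c\,\nu(\|U\|>e^{5x})$.

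For large $x$ we have $U=R\phi$ with $\phi\in\mathcal G$ and $R\ge ce^{5x}$. The process $X-\mathbf Y^0$ solves the system without noise on $[0,t_1)$ and on $[t_1,T]$, with $w^0+Y^0$ in place of $w^0$. By the energy estimate, its value just before $t_1$ is bounded by a constant. We may therefore regard the kick as an initial value control on $[t_1,T]$. By \eqref{upper}, Theorem \ref{T2}, Remark \ref{unif} and the compactness of $\mathcal G$,
\[
G_1\ge\|z(T)\|-\|u(T)\|\ge cR^{1/4}-C\log R>e^x
\]
for large $x$. Also $G_0\le1+\rho\le e^x$. Hence, for large $x$,
\begin{equation}\label{up}
\PP(G_0\le e^x<G_1)\ge c\,\nu(\|U\|>e^{5x}).
\end{equation}

\textbf{Step III: Conclusion.} Insert \eqref{down} and \eqref{up} in \eqref{cross}, and integrate over $x_0\le x\le y$ with $x_0$ large. The integral of $\nu(\|U\|>e^{5x})$ is at least $I(y)/5-Cx_0$. The first term on the right of \eqref{down} has integral at most $\log(2C_2)$. Using \eqref{Xi}, we obtain
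\[
cI(y)\le C(1+x_0)+C\,\PP(G_0>e^{x_0})\,I(y),
\]
with $c$ and $C$ independent of $x_0$ and $y$. Each $I(y)$ is finite, so for large $x_0$ the last term can be absorbed. Thus $I$ is bounded, and \eqref{logmom} follows.
\end{proof}

\appendix
\section{}
We prove Lemma \ref{ell}. We use Ne\v cas' inequality, $\|z\|\le C\|\nabla z\|_{\mathbb H^{-1}}$ for $z\in L^2_0$ (see \cite[Chapter I]{Te}), and two regularity results for $p\in\{3/2,2\}$.
\begin{enumerate}
\item[(R1)] Consider a second order system in divergence form whose complex $C^1(\overline\cO)$ coefficients have uniformly positive definite Hermitian part. Its $H^1_0$ solution with right side in $L^p$ lies in $W^{2,p}$, with the corresponding estimate \cite{ADN}.
\item[(R2)] If $(y,\varpi)\in\h\times L^2$, $-\Delta y+\nabla\varpi\in L^p$ and $\Div y\in W^{1,p}$, then $\varpi\in W^{1,p}$ \cite[Chapter I, Section 2]{Te}.
\end{enumerate}

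\begin{proof}[Proof of Lemma \ref{ell}]
For smooth $\psi$ we have $(Qz,\psi)=g(z,\Div(\mu-\alpha\Delta)^{-1}\psi)$. By (R1), this is at most $C\|z\|_*\|\psi\|_{3/2}$. The rest of \eqref{Qb} follows from the Sobolev--Poincar\'e inequality and $(\Div(hu),\varphi)=-(hu,\nabla\varphi)$.

Let $q=Qz$. For large $\mu$,
\[
g(Sz,z)=\mu(q,hq)+\alpha(\nabla q,\nabla(hq))\ge c\|q\|_{H^1}^2\ge c'\|\nabla z\|_{\mathbb H^{-1}}^2\ge c''\|z\|^2 .
\]
This gives the first two bounds in \eqref{Sb}. It also shows that $\omega+S^*$ is invertible on the complexification of $L^2_0$ whenever $\operatorname{Re}\omega\ge0$. A direct computation gives $S^*\varphi=\Div y$, where $y\in\h$ solves
\begin{equation}\label{adj}
(\mu-\alpha\Delta)y=-g\nabla(h\varphi)+g\varphi\nabla h .
\end{equation}
By (R1), $S^*$ is bounded on $X_p=W^{1,p}\cap L^2_0$ for $p\in\{3/2,2\}$.

Let $\operatorname{Re}\omega\ge0$ and $F\in X_p$, and let $\varphi\in L^2_0$ solve $(\omega+S^*)\varphi=F$. If $\omega=0$, then $\Div y=F$, and (R2) applied to \eqref{adj} gives $h\varphi\in W^{1,p}$. If $\omega\ne0$, then $\varphi=(F-\Div y)/\omega$, and \eqref{adj} becomes
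\[
-\alpha\Delta y-\frac g\omega\nabla(h\Div y)=-\mu y+g\varphi\nabla h-\frac g\omega\nabla(hF)\in L^p .
\]
Since $\operatorname{Re}(1/\omega)\ge0$, (R1) gives $y\in W^{2,p}$. In both cases $\varphi\in X_p$.

The spectrum of the bounded operator $S^*$ on $X_p$ is therefore a compact subset of the open right half-plane. For $p=2$ this gives the isomorphism. For $p=3/2$ it gives $\|e^{-tS^*}\|_{X_p\to X_p}\le Ce^{-ct}$, and the last bound in \eqref{Sb} follows by duality.
\end{proof}

\end{document}
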